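# Two-Sample Kernels for Learning and Grouping Well-Conditioned or Reversible Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram clustering groups objects whose observations stem from the same source, and it treats these observations as independent. We study the same task for sources with hidden memory. First, a mixture of $k$ hidden Markov models (HMMs) can be learned in total variation in polynomial time if every object supplies two independent sequences and each HMM is well conditioned on its own. Nothing is assumed about the mixture weights or about how the sources differ. Second, every stationary HMM with a reversible hidden chain can be learned from ordinary recordings in quasi-polynomial time, without any rank, conditioning or mixing assumption. Both algorithms produce a two-sample kernel. Up to an arbitrarily small additive term, grouping with this kernel has at most a constant times the error of the Bayes rule that knows the sources and sees the same data.

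## 1 Introduction

A basic task in data analysis is to decide which objects were generated by the same source. Formally, there are unknown distributions $v_1,\dots,v_k$ on sequences of length $N$ over an alphabet $\mathcal Y$ of size $b$. An object picks a source $\nu\in[k]=\{1,\dots,k\}$ with probability $w_\nu$ and emits data from $v_\nu$. Lange and Buhmann [12] reduce each object to a histogram. They compare histograms by the Jensen-Shannon (JS) divergence, because it is a *two-sample test* [7], and de-noise the result by kernel PCA. Histograms, however, discard the dependence between successive words or filter responses, and sources with equal histograms may be easy to tell apart. The usual model for such data is a mixture of HMMs [21]. We ask whether the right two-sample test for these sources can be learned efficiently from unlabeled data.

Spectral methods learn an HMM or a mixture when the *whole* model is well conditioned [1,10,18], and the quasi-polynomial method of [9] assumes observability of the whole hidden state. A mixture of well-conditioned sources need not have either property. Methods that avoid such conditions for mixtures of product distributions [8] or of memoryless sources [19] take time exponential in $k$; see [22] for identifiability from grouped samples. For Gaussian location mixtures, polynomial bounds were obtained in [15,5] and, for arbitrary means, in [6]. Arbitrary HMMs can be learned if the learner may request continuations of prefixes of its choice [11,16]. From passive data, they are as hard to learn as noisy parities [18].

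We give two algorithms for passive data. Call an HMM *$\sigma$-conditioned* if, at each position, the matrix of joint probabilities of symbol (rows) and reachable hidden state (columns) has full column rank and least singular value at least $\sigma$.

- From two independent sequences per object, any mixture of $k$ $\sigma$-conditioned HMMs is learned to $\ell_1$ error $\epsilon$ in time $\mathrm{poly}(k,b,N,1/\sigma,1/\epsilon)$ (sec. 3). Transitions and emissions may vary with the position.
- For any stationary HMM with a reversible hidden chain on $k$ states, the law of $N$ consecutive symbols is learned from independent recordings of length $2N+1$ in time $(kbN)^{O(\log N)}\mathrm{poly}(1/\epsilon)$ (sec. 4).

Both results lead to groupings with error $O(\eta+\epsilon)$, where $\eta$ is the Bayes error from $N$ symbols (sec. 5). We know of no earlier polynomial bound for the first class and no earlier quasi-polynomial bound for the second. The learned distributions can be sampled and evaluated, but are not themselves HMMs.

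Both algorithms track a low-dimensional space of functions on ever longer strings and compress it by PCA, an idea due to Liu and Li [15] (see also [5]). In $\ell_1$, each compression can multiply the existing error by a polynomial factor. In sec. 3, we combine all ways of cutting a string so that the error is *squared* before it is multiplied. The cancellation has the form of doubly robust estimators [2] and of the tangent-space projector for tensor trains [17]. In sec. 4, the past read backwards provides the second sample.

## 2 The Two-Sample Kernel

For a real or vector valued function $u$ on a finite set, let $\|u\|=\sum_y|u(y)|$, with $|\cdot|$ the Euclidean norm, and let $\langle u,z\rangle=\sum_y u(y)z(y)$. We assume $N,b\ge2$, $0<\epsilon<1$ and $w_\nu>0$. Bounds on $k$ and on the conditioning are known to the algorithms. We count arithmetic operations on reals and treat symmetric eigen-decomposition as a polynomial-time step.

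To *estimate* an expectation means to average fresh samples. Matrix errors are measured in operator norm. All averaged quantities have known bounds. By Hoeffding's inequality, all estimates therefore reach their stated accuracy with probability $1-\epsilon$, at a cost polynomial in the bounds, dimensions and inverse accuracies. We argue on this event.

Let $Y,Y'$ be independent with law $v_\nu$ given $\nu$. Put $P=\sum_\nu w_\nu v_\nu$ and $P_2=\sum_\nu w_\nu\, v_\nu\otimes v_\nu$.

**Definition 1.** An *$\epsilon$-model* consists of a distribution $Q$ on $\mathcal Y^N$, a vector valued function $F$ with $|F|\le KQ$ for a known $K$, and a matrix $M$ of norm at most one, such that
$$\|Q-P\|\le\epsilon,\qquad \sum_{y,y'}\big|F(y)^\top MF(y')-P_2(y,y')\big|\le\epsilon .$$
A time bound for computing a model also bounds the number of samples, $K$, and the cost of evaluating $F$ and $Q$ and of sampling from $Q$.

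Thus $F(y)^\top MF(y')/(Q(y)Q(y'))$ estimates the likelihood ratio of a common source against independently chosen sources.

Models will be built from *kernels*. A kernel on a finite set $\Omega$ is a pair of functions $F,z:\Omega\to\mathbb R^m$ with $|z|\le1$. It acts by
$$Tu=F^\top\langle u,z\rangle,\qquad\text{so that}\qquad \|Tu\|\le\|F\|\,\|u\|.$$

**Projection in $\ell_1$:** Let $R$ be a distribution on $\Omega$ that we can sample and evaluate. Let $\Phi:\Omega\to\mathbb R^D$ be a *dictionary* with $|\Phi|\le K_0R$, where $K_0\ge1$, and let $0<\gamma<1$. We construct a kernel that nearly fixes the functions $c^\top\Phi$ and whose norm depends on $D$ alone. The construction is a regularized form of the iteration of Cohen and Peng [4] for Lewis weights [13].

Put $\phi=\Phi/R$ (zero where $R=0$) and $\lambda=(\gamma/(20D))^2$. For a function $h\ge1$, let
$$S(h)=\mathbb E_R[\phi\phi^\top/h]+\lambda I .$$
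Start with $h_0=1$. Given $h_j$, estimate $S(h_j)$ within $\lambda/2$ by a symmetric matrix $H_j$, and set
$$\ell_j=|H_j^{-1/2}\phi|,\qquad h_{j+1}=\max(1,\ell_j).$$
Note that $\frac12S(h_j)\preceq H_j\preceq\frac32S(h_j)$.

Let $\rho_j$ be the largest factor by which $h_j$ and $h_{j+1}$ differ, in either direction. Then $S(h_j)$ and $S(h_{j+1})$ differ by at most a factor $\rho_j$, and $H_j$ and $H_{j+1}$ by at most $3\rho_j$. Hence $\rho_{j+1}\le\sqrt{3\rho_j}$. As $\rho_0\le K_0\sqrt{2/\lambda}$, we have $\rho_j\le4$ after $O(\log\log(K_0/\lambda))$ steps. Stop there, drop the index, and define
$$F_0=4H^{-1/2}\Phi,\qquad z_0=H^{-1/2}\phi/(4h).$$
Then $|z_0|=\ell/(4h)\le1$. Moreover, $\mathbb E_R[\ell^2/h]\le\operatorname{tr}(H^{-1}S(h))\le2D$. Where $\ell\ge1$ we have $h\le4\ell$, that is, $\ell\le4\ell^2/h$. Therefore $\mathbb E_R\ell\le9D$ and $\|F_0\|\le36D$.

Let $T_0$ be the operator of $(F_0,z_0)$. Then
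$$T_0(c^\top\Phi)-c^\top\Phi=\Phi^\top H^{-1}(S(h)-\lambda I-H)c,$$
which has norm at most $9D\sqrt{2/\lambda}\cdot\frac32\lambda|c|\le\gamma|c|$. For all $u$ and $c$, this gives
$$\|T_0u-u\|\le37D\,\|u-c^\top\Phi\|+\gamma|c|. \tag{1}$$

**De-noising with Two Samples:** Let $Z\in\Omega$ and $\zeta_a\in[-1,1]$, $a\in\mathcal A$, be known functions of $Y$. Let $Z',\zeta'_a$ be the same functions of $Y'$. Suppose that the *targets*
$$u_{\nu,a}(y)=\mathbb E[\zeta_a\mathbf 1\{Z=y\}\mid\nu]$$
span a space of dimension at most $m$. With $\theta_{\nu,a}=\langle u_{\nu,a},z_0\rangle$, conditional independence gives
$$\sum_a\mathbb E\big[\zeta_a\zeta_a'\,z_0(Z)z_0(Z')^\top\big]=\sum_{\nu,a}w_\nu\,\theta_{\nu,a}\theta_{\nu,a}^\top. \tag{2}$$
This matrix is positive semi-definite and has rank at most $m$. Estimate it within $\xi=\frac12(\gamma/(36D))^2$ by a symmetric matrix, and collect the top $\min(m,D)$ eigenvectors of the estimate in $V$.

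By Weyl's inequality, the remaining eigenvalues of the estimate are at most $\xi$. So the quadratic form of (2) is at most $2\xi$ on unit vectors orthogonal to $V$. It follows that
$$|(I-VV^\top)\theta_{\nu,a}|\le\sqrt{2\xi/w_\nu}.$$
Passing to $F=V^\top F_0$ and $z=V^\top z_0$ therefore changes $T_0u_{\nu,a}$ by at most $\gamma/\sqrt{w_\nu}$. Together with (1), this proves

**Lemma 2.** *In this setting, one can compute a kernel $(F,z)$ of dimension at most $m$ with $\|F\|\le36D$ such that, for all $\nu$, $a$ and $c$,*
$$\|Tu_{\nu,a}-u_{\nu,a}\|\le37D\,\|u_{\nu,a}-c^\top\Phi\|+\gamma\big(|c|+w_\nu^{-1/2}\big).$$
*The number of samples, evaluations and operations is polynomial in $D$, $K_0$, $|\mathcal A|$, $1/\gamma$ and the logarithm of the inverse failure probability. The values $F(y),z(y)$ are obtained from $\Phi(y),R(y)$ in $\mathrm{poly}(D)$ operations, and they vanish where $\Phi$ does.*

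**A Sampler:** Lemma 2 needs a distribution $R$, which we will assemble from earlier density estimates. Let $p_0=1$, and let $p_j\ge0$ on $\mathcal Y^j$ satisfy
$$\bar p_j(y):=\sum_{a\in\mathcal Y}p_j(y,a)\le p_{j-1}(y).$$
Suppose that $\hat p_j\ge0$ and $\|\hat p_j-p_j\|\le\beta$ for all $j$. Define $Q_0=1$ and
$$Q_j(y,a)=Q_{j-1}(y)\,c_j(a|y),\qquad c_j(a|y)=\frac{\hat p_j(y,a)}{\sum_{a'}\hat p_j(y,a')}, \tag{3}$$
with $c_j$ uniform if the denominator vanishes. Both $p_j$ and $\bar p_jc_j$ are within $\beta$ of $\hat p_j$. Also, $\bar p_jc_j-Q_j\le(p_{j-1}-Q_{j-1})_+\,c_j$. Induction on $j$ gives

**Lemma 3.** *The distributions (3) satisfy $\|(p_j-Q_j)_+\|\le2j\beta$.*

**From Kernels to Models:** Suppose that a distribution $Q$ and a kernel $(F,z)$ on $\mathcal Y^N$ satisfy
$$|F|\le KQ,\quad\|F\|\le A-1,\quad\|Q-P\|\le\epsilon,\quad\sum_\nu w_\nu\|Tv_\nu-v_\nu\|\le\frac{\epsilon}{2A}. \tag{4}$$
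For $M_0=\mathbb E[z(Y)z(Y')^\top]$ we have $F(y)^\top M_0F(y')=\sum_\nu w_\nu Tv_\nu(y)\,Tv_\nu(y')$. This is within $\epsilon/2$ of $P_2$, because $\|Tv\otimes Tv-v\otimes v\|\le A\|Tv-v\|$ for every distribution $v$. Estimating $M_0$ within $\epsilon/(2A^2)$ yields an $\epsilon$-model. It therefore suffices to achieve (4).

## 3 Mixtures of Hidden Markov Sources

The argument needs only that a source can be cut at any position and reassembled from observable quantities, as in predictive state representations [14]. Fix known, efficiently computable *tests* with values in $[-1,1]$. The tests $g_{r,1},\dots,g_{r,d}$ depend on $Y_1,\dots,Y_r$, and $f_{r,1},\dots,f_{r,d}$ depend on $Y_r,\dots,Y_N$. We require $g_{r,1}=f_{r,1}=1$ and set $g_{0,i}=f_{N+1,j}=1$.

**Definition 4.** A source $v$ is *$\kappa$-regular*, $\kappa\ge1$, if for all $r\in[N]$ and $a\in\mathcal Y$ there is a $d\times d$ matrix $C_r(a)$ with entries in $[-\kappa,\kappa]$ such that, for all $y$,
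$$v(y)=\sum_{j,i}\mathbb E_v\big[\mathbf 1\{Y_{<r}=y_{<r}\}f_{r,j}\big]\;C_r(y_r)_{ji}\;\mathbb E_v\big[g_{r,i}\mathbf 1\{Y_{>r}=y_{>r}\}\big]. \tag{5}$$

The matrices $C_r(a)$ are unknown and may differ between sources.

Consider a $\sigma$-conditioned HMM with hidden states $X_r$. As tests on both sides, take the constant and the $b$ indicators of $Y_r$. Let $\Gamma_{ax}=\Pr(Y_r=a,X_r=x)$. Its pseudo-inverse $\Gamma^+$ is a left inverse with entries bounded by $1/\sigma$. Since $Y_{<r}$, $Y_r$ and $Y_{>r}$ are independent given $X_r$,
$$\Pr(y_{<r}\mid X_r=x)=\sum_j\Gamma^+_{xj}\Pr(y_{<r},Y_r=j),$$
and likewise for $y_{>r}$. Hence (5) holds with $C_r(a)_{ji}=\sum_x\Gamma^+_{xj}\Gamma_{ax}\Gamma^+_{xi}$ on the indicator tests and zero on the constant test. As $\sum_x\Gamma_{ax}\le1$, the HMM is $\sigma^{-2}$-regular with $d=b+1$.

For $0\le s<t\le N+1$, write $I=(s,t)$ for the interval $\{s+1,\dots,t-1\}$, which may be empty. For a given source, define matrices $U_I(y)=U_{s,t}(y)$, $y\in\mathcal Y^I$, by
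$$U_{s,t}(y)_{ij}=\mathbb E_v\big[g_{s,i}\mathbf 1\{Y_I=y\}f_{t,j}\big].$$
Each entry has $\ell_1$ norm at most one. Multiply (5) by a test $g_{s,i'}$ and a test $f_{t,j'}$, and sum over the symbols outside $I$. Omitting arguments, we get
$$U_{s,t}=U_{s,r}\,C_r\,U_{r,t}\qquad(s<r<t). \tag{6}$$

**The Algorithm:** Set
$$m=kd^2,\quad D=2Nb^2m^2,\quad A=37D,\quad L=Dd^4\kappa^2,\quad \delta=\min\Big\{\frac1{2AL},\frac{\epsilon}{26AN^3}\Big\},$$
$$\omega=\frac{\delta}{kA},\qquad K=\frac A\delta,\qquad\gamma=\frac{\delta}{2(L+A+\omega^{-1/2})}.$$
We process the intervals by increasing length. For each $I$, we construct a kernel $(F_I,z_I)$ with operator $T_I$, a distribution $Q_I$, and sets $\mathcal G_I\subseteq\mathcal E_I\subseteq\mathcal Y^I$. For empty $I$, both sets consist of the empty string and $F_I=z_I=Q_I=1$. For non-empty $I=(s,t)$, we take four steps.

1. Let $\mathcal E_I$ be the set of $y$ with $y_J\in\mathcal G_J$ for all proper sub-intervals $J$ of $I$.

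2. For all $s<r\le r'<t$ with $r'\le r+1$, form the vector
$$F_{s,r}\otimes e(y_r,\dots,y_{r'})\otimes F_{r',t},$$
where $e$ is the indicator vector of the one or two middle symbols. Let $\Phi_I$ be the concatenation of these vectors on $\mathcal E_I$, and zero elsewhere. Pad it with zeros to dimension $D$. Let $R_I$ be the average of $Q_{s,r}\otimes\text{uniform}\otimes Q_{r',t}$ over the same pairs $(r,r')$.

3. Apply Lemma 2 to $\Phi_I$ and $R_I$,   with $Z=Y_I$ and $\zeta_{ij}=g_{s,i}f_{t,j}\mathbf 1\{Y_I\in\mathcal E_I\}$. The targets are the $m$ entries of $\mathbf 1_{\mathcal E_I}U_I$ for the $k$ sources. This gives $(F_I,z_I)$.

4. Let $p_I$ be $\mathbf 1_{\mathcal E_I}$ times the law of $Y_I$ under $P$. Estimate $\langle p_I,z_I\rangle$ within $\gamma$ by $\hat\theta$, and put $\hat p_I=(F_I^\top\hat\theta)_+$. Extend $Q_{s,t-1}$ to $Q_I$ by (3), and set
$$\mathcal G_I=\{y\in\mathcal E_I:|F_I(y)|\le KQ_I(y)\}.$$

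Step 4 for the shorter intervals ensures $|\Phi_I|\le2Nb^2K^2R_I$, as step 3 requires.

**Squaring the Error:** Fix a source with $w_\nu\ge\omega$. We claim that
$$\|T_Iu-u\|\le\delta\quad\text{for every }I\text{ and every entry }u\text{ of }\mathbf 1_{\mathcal E_I}U_I. \tag{7}$$
For empty $I$ the error is zero. For a single position, $\Phi_I$ is the indicator vector, so $u=c^\top\Phi_I$ with $|c|\le1$, and Lemma 2 gives (7).

Now let $I=(s,t)$ contain at least two positions. For a proper sub-interval $J$, apply $T_J$ entrywise and put
$$\tilde U_J=T_J(\mathbf 1_{\mathcal E_J}U_J),\qquad\Delta_J=\tilde U_J-\mathbf 1_{\mathcal E_J}U_J.$$
By induction, the entries of $\Delta_J$ have norm at most $\delta$. On $\mathcal E_I$ we have $\tilde U_J=U_J+\Delta_J$. Let $B_r=C_rU_{r,r+1}C_{r+1}$, a function of $(y_r,y_{r+1})$ with entries bounded by $d^2\kappa^2$. Consider
$$W=\sum_{r=s+1}^{t-2}\tilde U_{s,r}B_r\tilde U_{r+1,t}-\sum_{r=s+2}^{t-2}\tilde U_{s,r}C_r\tilde U_{r,t}. \tag{8}$$

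Expand (8) on $\mathcal E_I$. By (6), each term without a factor $\Delta$ equals $U_I$, and the first sum has one term more than the second. Also by (6),
$$B_rU_{r+1,t}=C_rU_{r,t},\qquad U_{s,r}B_r=U_{s,r+1}C_{r+1}.$$
So the part of the first sum that is linear in $\Delta$ equals
$$\sum_{r=s+1}^{t-2}\Delta_{s,r}C_rU_{r,t}+\sum_{r=s+2}^{t-1}U_{s,r}C_r\Delta_{r,t}.$$
Because $\Delta_{s,s+1}=\Delta_{t-1,t}=0$, this cancels the linear part of the second sum. On $\mathcal E_I$, we are left with
$$W-U_I=\sum_{r=s+1}^{t-2}\Delta_{s,r}B_r\Delta_{r+1,t}-\sum_{r=s+2}^{t-2}\Delta_{s,r}C_r\Delta_{r,t}.$$
The three factors of each product depend on disjoint sets of symbols. Hence each entry of $\mathbf 1_{\mathcal E_I}(W-U_I)$ has norm at most $2Nb^2d^4\kappa^2\delta^2\le L\delta^2$.

The entries of $\tilde U_J$ have the form $\theta^\top F_J$ with $|\theta|\le1$. Thus each entry of $\mathbf 1_{\mathcal E_I}W$ equals $c^\top\Phi_I$ for a vector $c$ whose coordinates are bounded by $d^4\kappa^2$, so that $|c|\le L$. Lemma 2 now gives
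$$\|T_Iu-u\|\le AL\delta^2+\gamma(L+\omega^{-1/2})\le\delta,$$
which proves (7). The algorithm never computes $W$; it only needs $W$ to exist.

**The Discarded Mass:** A source with $w_\nu<\omega$ has error at most $A$ in place of (7). After weighting, these sources together contribute at most $k\omega A=\delta$. The $(1,1)$ entries average to $p_I$, so
$$\|\hat p_I-p_I\|\le2\delta+A\gamma\le3\delta .$$
Since $\mathcal E_{s,t}\subseteq\mathcal E_{s,t-1}\times\mathcal Y$, Lemma 3 applies and yields $\|(p_I-Q_I)_+\|\le6N\delta$. By Markov's inequality,
$$P(Y_I\in\mathcal E_I\setminus\mathcal G_I)\le6N\delta+Q_I(|F_I|>KQ_I)\le6N\delta+A/K\le7N\delta .$$

Write $\mathcal G$ and $Q$ for the set and the distribution of the full interval $[N]$. If $Y\notin\mathcal G$, then a shortest $I$ with $Y_I\notin\mathcal G_I$ has $Y_I\in\mathcal E_I$. Therefore $P(Y\notin\mathcal G)\le7N^3\delta$, and
$$\|Q-P\|=2\|(P-Q)_+\|\le26N^3\delta\le\epsilon.$$
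The function $z_{[N]}$ vanishes outside $\mathcal E_{[N]}$. So the kernel $(\mathbf 1_{\mathcal G}F_{[N]},z_{[N]})$ satisfies
$$\sum_\nu w_\nu\|Tv_\nu-v_\nu\|\le2\delta+7N^3\delta\le\epsilon/(2A).$$
This establishes (4).

**Running Time:** There are $O(N^2)$ applications of Lemma 2, all with polynomial parameters. It remains to check that evaluation is cheap despite the recursive definitions.

Given $y$, consider the $O(N^2b)$ strings obtained by restricting $y$ to an interval and choosing the last symbol arbitrarily. Steps 1–4 for such a string refer only to strings of this family. We treat the family by increasing length, and for each interval we compute $\mathcal E,\Phi,R,F,z,\hat p$ before $Q$ and $\mathcal G$. This evaluates everything in polynomial time. By (3), we can then also sample from each $Q_I$, one symbol at a time. We have obtained

**Theorem 5.** *For any mixture of $k$ sources that are $\kappa$-regular with respect to known tests, an $\epsilon$-model can be computed from independent pairs $(Y,Y')$, with probability at least $1-\epsilon$, in time $\mathrm{poly}(k,b,d,N,\kappa,1/\epsilon)$. In particular, mixtures of $k$ $\sigma$-conditioned HMMs are learned from pairs in time $\mathrm{poly}(k,b,N,1/\sigma,1/\epsilon)$.*

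There are known obstacles to dropping either assumption. Product distributions are $1$-regular, and learning their mixtures in polynomial time from single sequences would learn decision trees under the uniform distribution [8]. Without regularity, the case $k=1$, in which pairs give no advantage, contains noisy parities [18].

## 4 Reversible Sources

Let $(X_t)$ be a stationary reversible Markov chain on $[k]$ with marginal law $w$. Given the chain, the symbols $Y_t$ are independent, and $Y_t$ has law $q_{X_t}$. The transition probabilities and the histograms $q_1,\dots,q_k$ are otherwise arbitrary. This describes segmentation along a line under a symmetric nearest-neighbor prior on the labels. A constant chain gives the memoryless model of histogram clustering, and a reducible chain gives a mixture of reversible HMMs.

Split a recording $Y_{-N},\dots,Y_N$ into
$$Y=(Y_1,\dots,Y_N),\qquad Y'=(Y_{-1},\dots,Y_{-N}).$$
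By reversibility, $Y$ and $Y'$ are independent and identically distributed given $X_0$. So sec. 2 applies with $\nu=X_0$.

Let $P^{(t)}$ be the law of $Y_{1:t}=(Y_1,\dots,Y_t)$, and put
$$V^t_{x,x'}(y)=\Pr(Y_{1:t}=y,\,X_t=x'\mid X_0=x).$$
For a test $\zeta$ with values in $[-1,1]$ that reads at most $N-t$ symbols, define
$$u^t_{x,\zeta}(y)=\mathbb E\big[\mathbf 1\{Y_{1:t}=y\}\,\zeta(Y_{t+1},\dots)\mid X_0=x\big]=\sum_{x'}V^t_{x,x'}(y)\,\mathbb E\big[\zeta(Y_1,\dots)\mid X_0=x'\big].$$
However many tests we use, these functions span a space of dimension at most $k^2$. They also satisfy $\sum_xw_x|u^t_{x,\zeta}|\le P^{(t)}$ pointwise.

**The Invariant:** Put $j(t)=\lceil\log_2t\rceil$, $D=\max(b,k^4)$, $A=37D$ and
$$\delta_j=\delta_0(13Nk^2A^2)^j,$$
with $\delta_0$ chosen so that $\delta_{j(N)}=\epsilon/(12NA)$. Let $K=A/\delta_0$ and $\gamma=\delta_0/(2kA)$.

We describe a procedure $\mathrm{Build}(t,\mathcal Z)$ for a finite family $\mathcal Z$ of tests. It returns a kernel on $\mathcal Y^t$ of dimension at most $k^2$, with $\|F\|\le36D$ and
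$$\sum_xw_x\|Tu^t_{x,\zeta}-u^t_{x,\zeta}\|\le\delta_{j(t)}\qquad\text{for each }\zeta\in\mathcal Z. \tag{9}$$

The main algorithm calls $\mathrm{Build}(t,\{1\})$ for $t=1,\dots,N$ in turn. After each call, it estimates $\langle P^{(t)},z\rangle$ within $\gamma$ by $\hat\theta$, puts $\hat p_t=(F^\top\hat\theta)_+$, and defines $Q_t$ by (3). By (9), $\|\hat p_t-P^{(t)}\|\le2\delta_{j(t)}$. Lemma 3 then gives
$$\|(P^{(t)}-Q_t)_+\|\le4N\delta_{j(t)}. \tag{10}$$

Once $Q_t$ is available, we can *truncate* any kernel on $\mathcal Y^t$ by setting $F=0$ where $|F|>KQ_t$. This increases the left side of (9) by at most
$$P^{(t)}(|F|>KQ_t)\le4N\delta_{j(t)}+A/K.$$
A truncated kernel therefore satisfies (9) with $6N\delta_{j(t)}$ on the right.

**The Recursion:** For $t=1$, apply Lemma 2 with $m=k^2$, the indicator dictionary and uniform $R$. The error in (9) is at most $\gamma(1+\sqrt k)\le\delta_0$.

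For $t\ge2$, let $t_1=\lfloor t/2\rfloor$ and $t_2=\lceil t/2\rceil$. The distributions $Q_{t_1}$ and $Q_{t_2}$ are already known.

1. Let $(F_2,z_2)$ be the truncated output of $\mathrm{Build}(t_2,\mathcal Z)$.
2. For each $\zeta\in\mathcal Z$ and each coordinate $i$ of $z_2$, form the test $\zeta_i(y)=z_{2,i}(y_{1:t_2})\,\zeta(y_{t_2+1},\dots)$. It reads at most $N-t_1$ symbols. Let $\mathcal Z'$ be the family of these tests.
3. Let $(F_1,z_1)$ be the truncated output of $\mathrm{Build}(t_1,\mathcal Z')$.
4. Apply Lemma 2 to the targets $u^t_{x,\zeta}$, with $m=k^2$, $\Phi=F_1\otimes F_2$, $R=Q_{t_1}\otimes Q_{t_2}$ and $K_0=K^2$.

To verify (9), fix $\zeta$ and write $j=j(t)$. Both $j(t_1)$ and $j(t_2)$ are at most $j-1$. By the Markov property,
$$u^t_{x,\zeta}=\sum_{x'}V^{t_1}_{x,x'}\otimes u^{t_2}_{x',\zeta}.$$
Replace the last factor by its kernel approximation
$$\sum_iF_{2,i}\,\mathbb E\big[\zeta_i(Y_1,\dots)\mid X_0=x'\big].$$
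Stationarity gives $\sum_xw_x\|V^{t_1}_{x,x'}\|=w_{x'}$, so this costs at most $6N\delta_{j-1}$ on average over $x$. The result is exactly
$$\sum_iu^{t_1}_{x,\zeta_i}\otimes F_{2,i}.$$
Thus the unknown hidden state at the cut has been absorbed into the tests, and no matrix has been inverted.

Next, replace each $u^{t_1}_{x,\zeta_i}$ by its kernel approximation. This costs at most $k^2A\cdot6N\delta_{j-1}$ on average, and it leaves a function $c_x^\top\Phi$ with $|c_x|\le k$. By Lemma 2, the left side of (9) is at most
$$12Nk^2A^2\delta_{j-1}+\gamma(k+\sqrt k)\le\delta_j .$$
This proves (9) by induction on $t$. By (10), $\|Q_N-P\|\le8N\delta_{j(N)}\le\epsilon$. So $Q_N$ and the truncated output of $\mathrm{Build}(N,\{1\})$ satisfy (4).

**Running Time:** There are $O(N^2)$ calls of Build. Each has at most $k^{2j(N)}$ tests, and each test is a product of at most $j(N)$ kernel coordinates. Evaluating a kernel of level $j$ takes $O(bN)$ evaluations of kernels of lower levels, including those needed for $Q_{t_1}$ and $Q_{t_2}$. Finally, $K$ and $1/\gamma$ are $(kbN)^{O(\log N)}/\epsilon$. This proves

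**Theorem 6.** *For every stationary HMM with a reversible hidden chain on $k$ states, an $\epsilon$-model with $\nu=X_0$ can be computed from independent recordings of length $2N+1$, with probability at least $1-\epsilon$, in time $(kbN)^{O(\log N)}\,\mathrm{poly}(1/\epsilon)$. In particular, the law of $N$ consecutive symbols is learned to $\ell_1$ error $\epsilon$.*

The same bound without reversibility, applied to the HMM of [18] run in a cycle, would learn noisy parities in quasi-polynomial time.

**Prediction:** As observed in [20], short windows suffice for prediction. The quantities $I(Y_t;Y_{\le0}\mid Y_{1:t-1})$ are non-increasing in $t$ and sum to at most $\ln k$. Take $N=\lceil2\epsilon^{-2}\ln k\rceil+2$. By Pinsker's inequality, the optimal prediction from the last $N-1$ symbols is within expected $\ell_1$ distance $\epsilon$ of the optimal prediction from the entire past. The last conditional distribution of $Q$ adds an error of at most $2\epsilon$.

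Reversible HMMs can thus be predicted within $3\epsilon$ in time $(kbN)^{O(\log N)}\mathrm{poly}(1/\epsilon)$. For fixed $\epsilon$, the exponent is $O(\log\log k)$. For general HMMs, an exponent of order $\log k$ is necessary under the assumption on refuting constraint satisfaction problems made in [20].

**Regular Reversible Sources:** Suppose now that the HMM is a mixture of stationary reversible HMMs whose laws on $N$ symbols are $\kappa$-regular. Run the algorithm of sec. 3 on the two halves $Y,Y'$. In the construction of $Q$, pairs enter only through (2). That matrix now equals $\sum_{x,a}w_x\theta_{x,a}\theta_{x,a}^\top$, a sum over hidden states, and so has rank at most $kd^2$. By Jensen's inequality, it dominates the corresponding sum over sources. The proof of Lemma 2 used only these two properties, which gives

**Corollary 7.** *For a mixture of $\kappa$-regular stationary reversible HMMs with $k$ hidden states in total, the law of $N$ consecutive symbols can be learned to $\ell_1$ error $\epsilon$ from independent recordings of length $2N+1$, with probability at least $1-\epsilon$, in time $\mathrm{poly}(k,b,d,N,\kappa,1/\epsilon)$.*

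## 5 Pairwise Grouping with the Kernel

Fix an $\epsilon$-model and $n$ new objects. Each is distributed as $(\nu,Y)$, but they need not be mutually independent. Let $\eta$ be the error of the Bayes rule that predicts $\nu$ from $Y$ with full knowledge of the mixture.

As in [12], we describe an object by the conditional distribution of a relevance variable. Here that variable is the second sequence $Y'$, which we need not observe. Its conditional law and our estimate of it are
$$\pi_y=\sum_\nu\Pr(\nu|y)\,v_\nu,\qquad\hat\pi_y=\frac{F(y)^\top MF(\cdot)}{Q(y)},$$
with $\hat\pi_y=0$ if $Q(y)=0$. We have $|\hat\pi_y|\le K^2Q$. So one common sample from $Q$, of polynomial size, estimates all distances $\|\hat\pi_y-\hat\pi_{y'}\|$ between the objects within $0.01$, with probability $1-\epsilon$. The estimates form a pseudo-metric.

The grouping follows the greedy rule of Charikar et al. [3]. In each of $k$ rounds, choose a remaining object whose ball of radius $0.1$ contains the most remaining objects. Remove the remaining objects within distance $0.2$ of it as a cluster. Objects left at the end are assigned arbitrarily.

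**Typical Objects:** Call a source *clear* if the Bayes rule errs on it with probability at most $1/4$. The other sources have total weight at most $4\eta$. Two distinct clear sources are at $\ell_1$ distance at least $1$. Call an object *typical* if its source is clear and $\|\hat\pi_Y-v_\nu\|\le0.04$.

By Jensen's inequality, $\mathbb E\Pr(\nu|Y)=\mathbb E\sum_\mu\Pr(\mu|Y)^2\ge(1-\eta)^2$. Hence $\mathbb E\|\pi_Y-v_\nu\|\le4\eta$. Furthermore,
$$Q(y)\,\|\hat\pi_y-\pi_y\|\le\|F(y)^\top MF(\cdot)-P_2(y,\cdot)\|+|P(y)-Q(y)|,$$
so $\mathbb E_Q\|\hat\pi_Y-\pi_Y\|\le2\epsilon$. Apply Markov's inequality at level $0.02$ to both bounds, and pass from $Q$ to $P$ in the second. An object is then atypical with probability at most $204\eta+101\epsilon$.

**Errors of the Greedy Rule:** Let $n_0$ be the number of atypical objects. Call the set of typical objects of a source its *core*. Estimated distances are at most $0.1$ within a core and at least $0.9$ between cores. Each cluster therefore meets at most one core.

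Call a round *sound* if its inner ball contains a typical object. A sound round removes all that remains of that object's core. Distinct sound rounds thus belong to distinct sources, and we match their clusters to these sources.

In an unsound round, the inner ball consists of, say, $a$ atypical objects. By the greedy choice, every core has at most $a$ objects left at that time. The numbers $a$ of the unsound rounds sum to at most $n_0$, so these rounds remove at most $n_0$ typical objects.

At the end, the number of non-empty cores is at most the number of unsound rounds. These cores therefore also contain at most $n_0$ objects in total. Altogether, at most $3n_0$ objects are misassigned, and we arrive at

**Theorem 8.** *Given an $\epsilon$-model, $n$ new objects can be partitioned into at most $k$ groups, with $\mathrm{poly}(n,k,K,1/\epsilon)$ operations and calls to the model, such that the expected fraction of misassigned objects, up to relabeling, is at most $612(\eta+\epsilon)$.*

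With Theorem 5, this groups sequences by their source. With Theorem 6, it segments a new recording: each site is an object, its hidden state is the source, and the next $N$ symbols are its data.

## 6 Conclusions

The two-sample test for sources with hidden memory can be learned from unlabeled data in two general settings. For mixtures of individually well-conditioned HMMs, two sequences per object give a polynomial-time algorithm. For stationary reversible HMMs, ordinary recordings give a quasi-polynomial algorithm with no conditioning assumption. In both cases, pairwise grouping with the learned kernel comes within a constant factor of the Bayes error from $N$ symbols, up to an arbitrarily small additive term.

The polynomial degrees and the constant in Theorem 8 are large, and we have not tested the algorithms experimentally. Two questions remain open: whether all reversible HMMs can be learned in polynomial time, and whether Theorem 5 extends to sources with very rare hidden states, for which $\sigma$ is small.

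## References

1. Anandkumar, A., Hsu, D., Kakade, S.M.: A method of moments for mixture models and hidden Markov models. In: *COLT* (2012)
2. Bang, H., Robins, J.M.: Doubly robust estimation in missing data and causal inference models. *Biometrics* 61 (2005)
3. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: *SODA* (2001)
4. Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. In: *STOC* (2015)
5. Diakonikolas, I., Kane, D.M.: Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669 (2024)
6. Do Ngoc Tuan, Dao Quang Hiep: Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890 (2026)
7. El-Yaniv, R., Fine, S., Tishby, N.: Agnostic classification of Markovian sequences. In: *NIPS 10* (1998)
8. Feldman, J., O'Donnell, R., Servedio, R.A.: Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.* 37 (2008)
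9. Golowich, N., Moitra, A., Rohatgi, D.: Learning in observable POMDPs, without computationally intractable oracles. In: *NeurIPS* (2022)
10. Hsu, D., Kakade, S.M., Zhang, T.: A spectral algorithm for learning hidden Markov models. *JCSS* 78 (2012)
11. Kakade, S.M., Krishnamurthy, A., Mahajan, G., Zhang, C.: Learning hidden Markov models using conditional samples. In: *COLT* (2023)
12. Lange, T., Buhmann, J.M.: Kernel-based grouping of histogram data. In: *ECML* (2007)
13. Lewis, D.R.: Finite dimensional subspaces of $L_p$. *Studia Math.* 63 (1978)
14. Littman, M.L., Sutton, R.S., Singh, S.: Predictive representations of state. In: *NIPS 14* (2002)
15. Liu, A., Li, J.: Clustering mixtures with almost optimal separation in polynomial time. In: *STOC* (2022)
16. Liu, A., Moitra, A.: Model stealing for any low-rank language model. In: *STOC* (2025)
17. Lubich, C., Oseledets, I.V., Vandereycken, B.: Time integration of tensor trains. *SIAM J. Numer. Anal.* 53 (2015)
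18. Mossel, E., Roch, S.: Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16 (2006)
19. Rabani, Y., Schulman, L.J., Swamy, C.: Learning mixtures of arbitrary distributions over large discrete domains. In: *ITCS* (2014)
20. Sharan, V., Kakade, S.M., Liang, P., Valiant, G.: Prediction with a short memory. In: *STOC* (2018)
21. Smyth, P.: Clustering sequences with hidden Markov models. In: *NIPS 9* (1997)
22. Vandermeulen, R.A., Scott, C.D.: On the identifiability of mixture models from grouped samples. arXiv:1502.06644 (2015)
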